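# INFIMAL CONVOLUTION AND CHEBYSHEV TARGETS: TERMINAL COST AND TOTAL CURVATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimal time problem in $\mathbb R^n$ with the Euclidean unit ball as dynamics. We ask which closed sets carry a terminal cost, Lipschitz with a constant $\sin\theta<1$, whose minimal time projection is single-valued everywhere. For the zero cost these are the convex sets, by the Bunt–Motzkin theorem. We prove that every geodesic of such a set has total curvature at most $2\tan\theta$, a bound which is optimal for $n\ge3$. A closed set of topological dimension one carries such a cost if and only if it is arcwise connected and all its arcs have total curvature at most $2\theta$. For an arbitrary closed set, the least Lipschitz constant (taken as one if no such cost exists) is determined up to the factor $\sqrt5$ by a cyclic monotonicity property of the proximal normals. For the graph of $\varepsilon F$, with $F$ Lipschitz, we find its first-order behavior as $\varepsilon\downarrow0$.

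**Key words.** minimal time projection, infimal convolution, Chebyshev set, total curvature, cyclic monotonicity, delta-convex mapping

**AMS subject classifications.** Primary, 49J52, 41A65; Secondary, 52A30, 53A04

## 1. Introduction

Let $X=\mathbb R^n$, $n\ge2$, be endowed with the Euclidean norm, and let $\mathbb B$ be its closed unit ball. Given a closed set $C$ with $\emptyset\ne C\ne X$ and a function $f:X\to\mathbb R\cup\{+\infty\}$ with $\operatorname{dom}f=C$, consider the problem

$$\text{Minimize } t+f(\zeta(t))\quad\text{over } t\ge0,\quad \dot\zeta\in\mathbb B,\quad \zeta(0)=x. \tag{1.1}$$

Its value and its set of optimal terminal points, called the *minimal time projection set*, are

$$T_f(x)=\inf_{y\in X}\big(f(y)+\|x-y\|\big),\qquad \Pi_f(x)=\operatorname*{Argmin}_{y\in X}\big(f(y)+\|x-y\|\big). \tag{1.2}$$

Ivanov and Thibault [7, Theorem 5.2] proved that $\Pi_f$ is single-valued near $C$ when $f$ is semiconvex and Lipschitz on $C$ with a constant $L\le1/2$. These hypotheses force $C$ to be convex. When $f$ is constant on $C$, the convexity of $C$ is also necessary for $\Pi_f$ to be single-valued on all of $X$. This is the theorem of Bunt [3] and Motzkin [10]. We investigate how much nonconvexity of the target can be compensated by the choice of $f$.

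For $0\le L<1$, call $f$ an *$L$-cost on $C$* if $\operatorname{dom}f=C$ and $f$ is $L$-Lipschitz on $C$. Call it *Chebyshev* if $\Pi_f(x)$ is a singleton for every $x\in X$. The quantity to be computed is

$$\lambda(C):=\inf\{L\in[0,1):\ C\text{ carries a Chebyshev }L\text{-cost}\}, \tag{1.3}$$

with $\lambda(C):=1$ if there is no such cost. Some bound on $L$ is needed, since the cost $2\|\cdot-y_0\|$ with $y_0\in C$ gives $\Pi_f\equiv\{y_0\}$ for every $C$.

The paper is organized as follows. Section 2 fixes the notation and discusses earlier work. Section 3 describes Chebyshev costs through the Legendre–Fenchel conjugate. In section 4 we show that a Chebyshev $\sin\theta$-cost bounds the total curvature of all geodesics of $C$ by $2\tan\theta$, with no regularity assumption on $C$. In section 5 we solve the problem for sets of topological dimension one. If such a set is arcwise connected and $K$ is the supremum of the total curvatures of its arcs, then

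$$\lambda(C)=\sin\frac{\min\{K,\pi\}}2 .$$

Thus a circular arc carries a Chebyshev cost exactly when it is shorter than a half circle. The last section determines $\lambda(C)$ for every closed set up to the factor $\sqrt5$, and to first order for nearly flat Lipschitz graphs. It ends with a two-dimensional set showing that a curvature bound alone is not sufficient.

## 2. Preliminaries

We write $\mathbb S$ for the unit sphere and $\angle(v,w)\in[0,\pi]$ for the angle between nonzero vectors. The distance function and the metric projection of $C$ are $d_C$ and $\operatorname{Proj}_C$. Lipschitz constants of costs are written $L=\sin\theta$ with $\theta\in[0,\pi/2)$. Whether or not $f$ is convex, we put $f^*(u)=\sup_y(\langle u,y\rangle-f(y))$ and

$$\partial f(y)=\{u\in X:\ f(z)\ge f(y)+\langle u,z-y\rangle\ \ \forall z\in X\},\qquad y\in\operatorname{dom}f .$$

Well-posedness of the minimal time problem without terminal cost was studied by Colombo, Goncharov, and Mordukhovich [4]. With a terminal cost, sufficient conditions for uniqueness near the target were given by Goncharov and Pereira [5] and in [7]. In those papers the cost is prescribed. We have not found the quantity (1.3) in the literature.

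Several geometric results are related to ours. Usov proved that geodesics on the graph of a convex $\ell$-Lipschitz function on $\mathbb R^2$ have total curvature at most $2\ell$, and that this is optimal (see [8, section 1]). Theorem 4.2 extends that bound to every set carrying a Chebyshev cost. Its proof adapts the gradient deformation used by Petrunin [11, 2.2.1 and 2.3.2] for the generalized Liberman lemma. For a smooth plane arc, the infinitesimal form of inequality (5.3) below corresponds to the relations of Blum and Nagel [1] between a boundary and its medial axis. Nested spherical caps, that is, disjoint hyperbolic hyperplanes, also describe tree-like singularities of flat spacetimes in Mess [9] and Bonsante [2]. In section 6 we use Rockafellar's construction of a convex potential [12] and the control functions of Veselý and Zajíček [15]. The link between singular sets of convex functions and delta-convex surfaces goes back to Zajíček [17].

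Let $f$ be an $L$-cost on $C$ and $y_0\in C$. If $f(y)+\|x-y\|\le f(y_0)+\|x-y_0\|$, then

$$(1-L)\|y-y_0\|\le2\|x-y_0\|. \tag{2.1}$$

Hence $\Pi_f$ has nonempty values and is locally bounded, and $\Pi_f(x)=\{x\}$ for $x\in C$. Its graph is closed. So, for a Chebyshev cost, $\Pi_f$ is a continuous retraction of $X$ onto $C$, and we identify $\Pi_f(x)$ with its element.

An *arc* is a homeomorphic image of $[0,1]$. The *total curvature* $\operatorname{TC}(\gamma)$ of a curve is the supremum, over inscribed polygons, of the sum of the turning angles. We use the following facts (see [13, section 3]). For a unit speed curve, $\operatorname{TC}(\gamma)$ is the essential variation of $\gamma'$ in the angular metric of $\mathbb S$. It is finite exactly when $\gamma''$ is a finite vector measure. In that case $\gamma$ has one-sided tangents everywhere, and a corner with turning angle $\alpha$ is an atom of $|\gamma''|$ of mass $2\sin(\alpha/2)$. The total curvature is the mass of $|\gamma''|$ with each such atom counted as $\alpha$.

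Finally, for $\tau\in\mathbb S$, $\omega\in[0,\pi]$, and $v\ne0$,

$$\max\{\angle(u,v):\ u\in\mathbb S,\ \angle(u,\tau)\le\omega\}=\min\{\pi,\ \angle(\tau,v)+\omega\}. \tag{2.2}$$

## 3. Chebyshev costs through the Legendre–Fenchel conjugate

We first show that a cost is Chebyshev exactly when the optimal trajectories extend to half-lines. The fixed point argument is that of Vlasov [16] for metric projections.

**Theorem 3.1.** *Let $f$ be a $\sin\theta$-cost on $C$. Then*

$$\Pi_f(y+tu)=\{y\}\qquad\text{for all } y\in C,\ u\in\partial f(y)\cap\mathbb S,\ t\ge0. \tag{3.1}$$

*The cost $f$ is Chebyshev if and only if every $x\notin C$ can be written as $y+tu$ with such $y,u,t$. In that case $\Pi_f$ is Lipschitz on $X$ with constant $1/\cos\theta$.*

*Proof.* For $x=y+tu$ as in (3.1) and $z\in C$ we have

$$f(z)+\|x-z\|\ge f(y)+\langle u,z-y\rangle+\langle u,x-z\rangle=f(y)+t .$$

Equality forces $z-y$ to be parallel to $u$ and $|f(z)-f(y)|=\|z-y\|$, so that $z=y$. This proves (3.1) and the sufficiency.

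Assume that $f$ is Chebyshev. Let $x\notin C$, $y=\Pi_f(x)$, $u=(x-y)/\|x-y\|$, and $r>0$. By Brouwer's theorem the mapping

$$w\mapsto x+r\,\frac{x-\Pi_f(w)}{\|x-\Pi_f(w)\|}$$

has a fixed point $w$ in $x+r\mathbb B$. The point $x$ lies on the segment from $y':=\Pi_f(w)$ to $w$. Since $T_f$ is 1-Lipschitz, $f(y')+\|x-y'\|=T_f(w)-r\le T_f(x)$. Thus $y'=y$ and $w=x+ru$, which gives

$$f(y)+\|x-y\|\le f(z)+\|x+ru-z\|-r\qquad\forall z\in C .$$

Letting $r\to\infty$ we obtain $u\in\partial f(y)$.

Now let $y_i=\Pi_f(x_i)$, $i=1,2$, with $D:=\|y_2-y_1\|>0$. Put $e=(y_2-y_1)/D$ and $v_i=x_i-y_i$, and write $f(y_2)-f(y_1)=D\sin\alpha$ with $|\alpha|\le\theta$. The subgradient inequalities yield

$$\langle v_1,e\rangle\le\|v_1\|\sin\alpha,\qquad \langle v_2,e\rangle\ge\|v_2\|\sin\alpha .$$

If $v_i=a_ie+w_i$ with $w_i\perp e$, these read $a_1\le\|w_1\|\tan\alpha$ and $a_2\ge\|w_2\|\tan\alpha$. The component of $x_2-x_1$ orthogonal to $e$ is $w_2-w_1$. Therefore

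$$D=\langle x_2-x_1,e\rangle+a_1-a_2\le\langle x_2-x_1,e\rangle+\|w_2-w_1\|\tan\theta\le\frac{\|x_2-x_1\|}{\cos\theta}.\qquad∎$$

Although $T_f$ need not be convex, it agrees with a convex function outside the target.

**Proposition 3.2.** *Let $f$ be a Chebyshev $\sin\theta$-cost on $C$ and put*

$$g(x):=\sup_{u\in\mathbb S}\big(\langle u,x\rangle-f^*(u)\big). \tag{3.2}$$

*Then the following hold.*

(a) *The function $g$ is convex and 1-Lipschitz, and $g\le T_f$ with equality on $\operatorname{cl}(X\setminus C)$. In particular, $g\le f$ on $C$ and $g=f$ on $\operatorname{bd}C$.*

(b) *If $u\in\partial f(y)\cap\mathbb S$ and $t>0$, then $u\in\partial g(y)$, $\partial g(y+tu)=\{u\}$, and $d_C(y+tu)\ge t\cos\theta$.*

(c) *If $\nu\in\mathbb S$ and $y\in\operatorname{Proj}_C(y+r\nu)$ for some $r>0$, then $\langle u,\nu\rangle\ge\cos\theta$ for some $u\in\partial g(y)$.*

*Proof.* For $u\in\mathbb S$ and $y\in C$ we have $\langle u,x\rangle-f^*(u)\le f(y)+\langle u,x-y\rangle$, whence $g\le T_f$. If $u\in\partial f(y)$, this inequality is an equality. By (3.1), $g=T_f$ on $y+\mathbb R_+u$, and $u$ is a subgradient of $g$ at each point of this half-line. These half-lines cover $X\setminus C$, which proves (a).

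Any $p\in\partial g(y+tu)$ with $t>0$ satisfies $\langle p,u\rangle=1$ and $\|p\|\le1$, so $p=u$. For $z\in C$ we have $\langle u,z-y\rangle\le\|z-y\|\sin\theta$, and hence

$$\|y+tu-z\|^2\ge t^2-2t\|z-y\|\sin\theta+\|z-y\|^2\ge t^2\cos^2\theta .$$

This proves (b).

For (c), let $x_t=y+t\nu$ with $0<t\le r$, and put $y_t=\Pi_f(x_t)$ and $u_t=\nabla g(x_t)$. By Theorem 3.1, $\|y_t-y\|\le t/\cos\theta$. Along a sequence $t\downarrow0$ we may assume that $(y_t-y)/t\to v$ and $u_t\to u\in\partial g(y)$. Since $\langle\nu,y_t-y\rangle\le\|y_t-y\|^2/(2r)$, we have $\langle\nu,v\rangle\le0$. By convexity,

$$t\langle u_t,\nu\rangle\ge g(x_t)-g(y)=\|x_t-y_t\|+f(y_t)-f(y).$$

Dividing by $t$ and passing to the limit gives

$$\langle u,\nu\rangle\ge\|\nu-v\|-\|v\|\sin\theta\ge\sqrt{1+\|v\|^2}-\|v\|\sin\theta\ge\cos\theta .\qquad∎$$

To construct a Chebyshev cost it is enough to choose its boundary values.

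**Lemma 3.3.** *Let $g:X\to\mathbb R$ be $L$-Lipschitz on $\operatorname{bd}C$, with $L<1$. Assume that every $x\notin C$ is of the form $y+tu$ with $y\in\operatorname{bd}C$, $u\in\partial g(y)\cap\mathbb S$, and $t>0$. Then $C$ carries a Chebyshev $L$-cost.*

*Proof.* Let $f$ be an $L$-Lipschitz extension of $g|_{\operatorname{bd}C}$ to $C$. For $x\notin C$ we have $\Pi_f(x)\subset\operatorname{bd}C$, because moving an interior point of $C$ toward $x$ strictly decreases $f+\|x-\cdot\|$. By (3.1), applied to the closed set $\operatorname{bd}C$, there is only one minimizer over $\operatorname{bd}C$. ∎

For instance, the hypograph of a $\tan\theta$-Lipschitz function on $\mathbb R^{n-1}$ carries a Chebyshev $\sin\theta$-cost: take for $g$ the vertical coordinate.

## 4. On the total curvature of geodesics of the target

A *geodesic of $C$* is a unit speed curve $\gamma:[0,\ell]\to C$ which is locally a shortest path in $C$. If $C$ carries a Chebyshev cost, it is a closed Lipschitz retract of $X$, so any two of its points are joined by a geodesic.

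We shall perturb a geodesic and bring it back into $C$ by the proximal mappings $J_t=(I+t\,\partial g)^{-1}$, $t\ge0$, of the function (3.2). They are single-valued on $X$ and satisfy $\|J_t(x)-x\|\le t$.

**Lemma 4.1.** *Let $f$ be a Chebyshev $\sin\theta$-cost on $C$.*

(a) *If $d_C(x)\le t\cos\theta$, then $J_t(x)\in C$.*

(b) *If $z_i=J_{t_i}(x_i)$, $i=1,2$, then*

$$\|z_1-z_2\|^2+2(t_1-t_2)\big(g(z_1)-g(z_2)\big)\le\|x_1-x_2\|^2. \tag{4.1}$$

*In particular, $(t,x)\mapsto J_t(x)$ is Lipschitz.*

*Proof.* Suppose that $z=J_t(x)\notin C$, and write $z=y+su$ with $s>0$ as in Theorem 3.1. Proposition 3.2(b) gives $x=y+(s+t)u$ and $d_C(x)>t\cos\theta$. This proves (a).

For (b), write $x_i=z_i+t_ip_i$ with $p_i\in\partial g(z_i)$. The subgradient inequalities give

$$\langle x_1-x_2,z_1-z_2\rangle\ge\|z_1-z_2\|^2+(t_1-t_2)\big(g(z_1)-g(z_2)\big).$$

The left-hand side is at most $\frac12\|x_1-x_2\|^2+\frac12\|z_1-z_2\|^2$, whence (4.1). As $g$ is 1-Lipschitz, (4.1) implies $\|z_1-z_2\|\le\|x_1-x_2\|+2|t_1-t_2|$. ∎

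**Theorem 4.2.** *If $C$ carries a Chebyshev $\sin\theta$-cost, then every geodesic $\gamma$ of $C$ satisfies*

$$\operatorname{TC}(\gamma)\le2\tan\theta .$$

*For $n\ge3$ this bound is optimal for every $\theta\in[0,\pi/2)$.*

*Proof.* Put $h=g\circ\gamma$, and let $I=(a,b)$ be an interval such that $\gamma|_{[a,b]}$ is a shortest path in $C$. Consider smooth compactly supported functions $\eta:I\to\mathbb R_+$ and $V:I\to X$ such that

$$d_C\big(\gamma(s)+\varepsilon V(s)\big)\le\varepsilon\eta(s)\cos\theta\qquad\text{for all }s\in I\text{ and all small }\varepsilon>0. \tag{4.2}$$

By Lemma 4.1, $z_\varepsilon(s):=J_{\varepsilon\eta(s)}(\gamma(s)+\varepsilon V(s))$ is a Lipschitz curve in $C$ from $\gamma(a)$ to $\gamma(b)$. Its length is at least $b-a$, so $\int_I\|z_\varepsilon'\|^2\ge b-a$. By (4.1), almost everywhere on $I$,

$$\|z_\varepsilon'\|^2+2\varepsilon\eta'\,(g\circ z_\varepsilon)'\le1+2\varepsilon\langle\gamma',V'\rangle+\varepsilon^2\|V'\|^2 .$$

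We integrate over $I$, integrating the second term by parts, and divide by $2\varepsilon$. Since $z_\varepsilon\to\gamma$ uniformly, we obtain in the limit

$$-\int_I\langle\gamma',V'\rangle\le\int_Ih\,\eta'' . \tag{4.3}$$

Taking $V=0$ shows that $h$ is locally convex, hence convex. Let $\mu$ be the measure $h''$ on $(0,\ell)$. Condition (4.2) holds whenever $\|V\|\le\eta\cos\theta$. Thus (4.3) shows that $\gamma''$ is a vector measure and

$$\cos\theta\,|\gamma''|\le\mu . \tag{4.4}$$

A better estimate is needed at corners. Let $s_0$ be a corner with one-sided tangents $\tau_\pm$ and turning angle $\alpha$. Put $\sigma=\sin(\alpha/2)$ and $e=(\tau_+-\tau_-)/(2\sigma)$, so that $\|e\mp\sigma\tau_\pm\|=\cos(\alpha/2)$. Given $\delta>0$, choose $I\ni s_0$ so small that $\gamma'$ is almost everywhere within $\delta$ of $\tau_+$ to the right of $s_0$, and of $\tau_-$ to the left. For $s$ in a compact subset of $I$ and small $k\ge0$,

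$$\|\gamma(s)+ke-\gamma(s\pm k\sigma)\|\le k\big(\cos(\alpha/2)+\delta\big),$$

where the sign is $+$ for $s\ge s_0$ and $-$ otherwise. Hence (4.2) holds for $V=\eta\,e\cos\theta/(\cos(\alpha/2)+\delta)$. Apply (4.3) to functions $0\le\eta\le1$ with $\eta(s_0)=1$ and supports shrinking to $s_0$. This gives

$$\mu(\{s_0\})\ge\frac{2\sin(\alpha/2)\cos\theta}{\cos(\alpha/2)+\delta}.$$

Letting $\delta\downarrow0$, we find that $\alpha<\pi$ and

$$\mu(\{s_0\})\ge2\tan(\alpha/2)\cos\theta\ge\alpha\cos\theta . \tag{4.5}$$

A geodesic is straight in the interior of $C$, so $\gamma''$ is concentrated on $E=\{s\in(0,\ell):\gamma(s)\in\operatorname{bd}C\}$. By Proposition 3.2(a), $h\le f\circ\gamma$ with equality on $E$. Therefore $h'_+(s)\le\sin\theta$ and $h'_-(s)\ge-\sin\theta$ for $s\in E$. It follows that $\mu([s_1,s_2])\le2\sin\theta$ for all $s_1\le s_2$ in $E$. Together with (4.4) and (4.5), this yields

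$$\cos\theta\,\operatorname{TC}(\gamma)\le\mu(E)\le2\sin\theta .$$

To prove optimality, let $\theta>0$ and $C=\{x:\ x_3\le\tan\theta\,(x_1^2+x_2^2)^{1/2}\}$. This hypograph carries a Chebyshev $\sin\theta$-cost. With $\beta(s)=\arctan(s)/\cos\theta$, the unit speed curve

$$\gamma(s)=\sqrt{1+s^2}\,\big(\cos\theta\cos\beta(s),\ \cos\theta\sin\beta(s),\ \sin\theta,\ 0,\dots,0\big)$$

becomes a straight line when the cone is unrolled. So it is locally shortest in $\operatorname{bd}C$. It is also locally shortest in $C$, since the metric projection onto the convex set $\operatorname{cl}(X\setminus C)$ is nonexpansive and maps $C$ onto $\operatorname{bd}C$. The vector $\gamma''$ is normal to $\operatorname{bd}C$, so

$$\|\gamma''(s)\|=\gamma_3''(s)/\cos\theta=\tan\theta\,(1+s^2)^{-3/2}.$$

The total curvature of $\gamma|_{[-R,R]}$ thus tends to $2\tan\theta$ as $R\to\infty$. ∎

For $\theta=0$ all geodesics are segments, and we recover the Bunt–Motzkin theorem. For the hypograph of a convex Lipschitz function we recover Usov's bound, by the projection argument just used.

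## 5. One-dimensional targets

In dimension one the curvature bound can be improved, and it then becomes sufficient. We begin with *polygonal trees*, that is, finite trees embedded in $X$ with straight edges.

**Lemma 5.1.** *Let $C$ be a polygonal tree all of whose arcs have total curvature at most $2\theta<\pi$. Then $C$ carries a Chebyshev $\sin\theta$-cost.*

*Proof.* For a directed edge $e$, let $\tau_e$ be its unit direction and $\bar e$ the reversed edge. Let $k(e)$ be the largest total curvature of an arc of $C$ that starts with $e$. Joining two such arcs along $e$ shows that $k(e)+k(\bar e)\le2\theta$. Hence

$$\omega(e):=\frac\pi2+\frac{k(e)-k(\bar e)}2\in\Big[\frac\pi2-\theta,\ \frac\pi2+\theta\Big],\qquad\omega(\bar e)=\pi-\omega(e).$$

Suppose that $e'\ne\bar e$ follows $e$, and put $\alpha=\angle(\tau_e,\tau_{e'})$. Then $k(e)\ge\alpha+k(e')$ and $k(\bar e')\ge\alpha+k(\bar e)$, so

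$$\angle(\tau_e,\tau_{e'})\le\omega(e)-\omega(e'). \tag{5.1}$$

Since $C$ is a tree and $\cos\omega(\bar e)=-\cos\omega(e)$, there is a continuous function $f$ on $C$ with slope $\cos\omega(e)$ along each directed edge $e$.

Let the arc from $y$ to $z\ne y$ leave $y$ along $e$, and let $u\in\mathbb S$. If $\angle(u,\tau_e)\ge\omega(e)$, then by (5.1) the same inequality holds for each later edge of the arc. Thus $f-\langle u,\cdot\rangle$ is nondecreasing along the arc, and

$$\angle(u,\tau_e)\ge\omega(e)\quad\Longrightarrow\quad f(z)-f(y)\ge\langle u,z-y\rangle . \tag{5.2}$$

The vectors $u$ on the left form a cap of radius $\pi-\omega(e)\ge\pi/2-\theta$. By (2.2), one of them satisfies $\angle(u,y-z)\ge\pi/2-\theta$. Then (5.2) gives $f(y)-f(z)\le\|y-z\|\sin\theta$. So $f$ is a $\sin\theta$-cost.

Finally, let $x\notin C$, $y\in\Pi_f(x)$, and $u=(x-y)/\|x-y\|$. The minimality of $y$ gives $\cos\omega(e)\ge\langle u,\tau_e\rangle$ for each directed edge $e$ along which one can leave $y$. By (5.2), $u\in\partial f(y)$, and Theorem 3.1 applies. ∎

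**Theorem 5.2.** *Assume that the closed set $C$ has topological dimension at most one, and let $\theta\in[0,\pi/2)$. The following are equivalent:*

(a) *$C$ carries a Chebyshev $\sin\theta$-cost;*

(b) *$C$ is arcwise connected and every arc in $C$ has total curvature at most $2\theta$.*

*Proof.* (a)$\Rightarrow$(b). Let $f$ be such a cost. As a retract of $X$, the set $C$ is arcwise connected. In a separable metric space of dimension at most one, every continuous map from a closed subset to the circle extends to the whole space [6, Theorem VI 4]. A simple closed curve in $C$ would thus be a retract of $C$, hence of $X$, which is impossible. So two distinct points $a,b\in C$ are joined by a unique arc in $C$, and every path in $C$ from $a$ to $b$ contains that arc. In particular, the arc lies in the Lipschitz image $\Pi_f([a,b])$ and is rectifiable. Let $\gamma:[0,\ell]\to C$ be its unit speed parametrization.

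Let $E\subset(0,\ell)$ be the set of full measure on which $\gamma$ and $f\circ\gamma$ are differentiable and $\|\gamma'\|=1$. For $s\in E$ write $(f\circ\gamma)'(s)=\cos\omega(s)$ with $|\omega(s)-\pi/2|\le\theta$, and consider the circular cone

$$Q_s=\gamma(s)+\{v:\ \langle v,\gamma'(s)\rangle=\|v\|\cos\omega(s)\}.$$

Its complement has two components $Q_s^+$ and $Q_s^-$, defined by the inequalities $>$ and $<$, respectively. For small $\delta>0$ we have $\gamma(s\pm\delta)\in Q_s^\pm$.

We claim that $\Pi_f^{-1}(\gamma(s))=Q_s$. Each $u\in\partial f(\gamma(s))$ satisfies $\langle u,\gamma'(s)\rangle=\cos\omega(s)$, so Theorem 3.1 gives the inclusion $\subset$. Given $x\in Q_s$, choose a path in $X$ from $\gamma(s-\delta)$ to $\gamma(s+\delta)$ that meets $Q_s$ only at $x$. Its image under $\Pi_f$ is a path in $C$ with the same ends, and so contains $\gamma(s)$. Hence $\Pi_f(x)=\gamma(s)$, which proves the claim.

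The cones $Q_s$, $s\in E$, are therefore pairwise disjoint, and $\gamma$ meets $Q_s$ only at $\gamma(s)$. Thus $\gamma([0,s))\subset Q_s^-$ and $\gamma((s,\ell])\subset Q_s^+$.

Let $s<t$ in $E$. The connected set $Q_s$ misses $Q_t$ and contains $\gamma(s)$, so it lies in $Q_t^-$. The connected set $Q_t^+$ then misses $Q_s$ and contains $\gamma(\ell)$, so $Q_t^+\subset Q_s^+$. Passing to directions at infinity, the closed cap with center $\gamma'(t)$ and radius $\omega(t)$ lies in the closed cap with center $\gamma'(s)$ and radius $\omega(s)<\pi$. By (2.2),

$$\angle\big(\gamma'(s),\gamma'(t)\big)\le\omega(s)-\omega(t). \tag{5.3}$$

Summing over increasing finite sequences in $E$ gives $\operatorname{TC}(\gamma)\le2\theta$.

(b)$\Rightarrow$(a). We may assume that $C$ is not a point. It contains no simple closed curve. Otherwise, polygons $a,b,a'$ inscribed in arcs of that curve, with $a'\to a$, would have turning angles tending to $\pi$.

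Let $(c_j)_j$ be a dense sequence of distinct points of $C$. For $k\ge2$, the union of the arcs from $c_1$ to $c_2,\dots,c_k$ is a finite topological tree. Subdivide it so that $c_1,\dots,c_k$ and all branch points are vertices and all edges have diameter at most $1/k$. Replace each edge by its chord, and call $C_k$ the union of the chords.

Every simple edge path of the tree becomes a polygon inscribed in an arc of $C$, and so has total curvature at most $2\theta$. The edge directions of this polygon lie on a spherical path of length at most $2\theta$, hence within the angle $\theta<\pi/2$ of its midpoint. The polygon is therefore injective. Thus $C_k$ is a polygonal tree, and Lemma 5.1 provides a Chebyshev $\sin\theta$-cost $f_k$ on $C_k$ with $f_k(c_1)=0$.

Extend each $f_k|_{C_k}$ to a $\sin\theta$-Lipschitz function on $X$. A subsequence converges locally uniformly, and the restriction of its limit to $C$ defines a $\sin\theta$-cost $f$. Let $x\notin C$. Since $d_C\le1/k$ on $C_k$, for large $k$ we have $x\notin C_k$ and

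$$x=y_k+t_ku_k,\qquad y_k=\Pi_{f_k}(x),\quad u_k\in\partial f_k(y_k)\cap\mathbb S .$$

The sequence $(y_k)_k$ is bounded by (2.1). Passing to a subsequence we get $x=y+tu$ with $y\in C$, $t>0$, $u\in\mathbb S$, and $f(c_j)\ge f(y)+\langle u,c_j-y\rangle$ for all $j$. By density $u\in\partial f(y)$, so $f$ is Chebyshev by Theorem 3.1. ∎

**Corollary 5.3.** *Let $C$ be closed, arcwise connected, and of topological dimension one. If $K$ is the supremum of the total curvatures of its arcs, then*

$$\lambda(C)=\sin\frac{\min\{K,\pi\}}2 .$$

*If $C$ contains three arcs that are disjoint except for a common endpoint, then $\lambda(C)\ge1/2$. Equality holds for the union of three segments meeting at angles $2\pi/3$.*

*Proof.* The formula follows from Theorem 5.2. If $K<\infty$, the three arcs have tangents at their common endpoint, and two of these tangents make an angle at most $2\pi/3$. The union of the two corresponding arcs turns there by at least $\pi/3$, so $K\ge\pi/3$. For the three segments, $K=\pi/3$. ∎

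## 6. Arbitrary targets through cyclic monotonicity

Call $(y,\nu)\in C\times\mathbb S$ a *normal pair* if $y\in\operatorname{Proj}_C(y+r\nu)$ for some $r>0$. The points $y$ occurring in normal pairs form a dense subset of $\operatorname{bd}C$. For $\theta\in[0,\pi/2]$ put $S_\theta(\nu)=\{p\in\mathbb B:\langle p,\nu\rangle\ge\cos\theta\}$. This is the convex hull of a cap, so by (2.2)

$$m_\theta(\nu,v):=\min_{p\in S_\theta(\nu)}\langle p,v\rangle=\|v\|\cos\big(\min\{\pi,\angle(\nu,v)+\theta\}\big),$$

with value zero for $v=0$.

A pair of nonnegative square matrices $(a_{ij})$, $(b_{ij})$ is *balanced* if $\sum_j(a_{ij}+b_{ij})=\sum_j(a_{ji}+b_{ji})$ for all $i$. We say that $C$ is *$\theta$-monotone* if

$$\sum_im_\theta\Big(\nu_i,\ \sum_ja_{ij}(y_j-y_i)\Big)\le\sin\theta\sum_{i,j}b_{ij}\|y_j-y_i\| \tag{6.1}$$

for every finite family of normal pairs $(y_i,\nu_i)$ and every balanced pair. For $\theta=0$ and $b=0$, this is the cyclic monotonicity of the unit normals. Inequality (6.1) depends continuously on $\theta$, weakens as $\theta$ increases, and always holds for $\theta=\pi/2$. So there is a least $\theta$ for which $C$ is $\theta$-monotone, and we denote it by $\Theta(C)$.

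**Lemma 6.1.** *The set $C$ is $\theta$-monotone if and only if there is a convex 1-Lipschitz function $\varphi$ on $X$ which is $\sin\theta$-Lipschitz on $\operatorname{bd}C$ and satisfies $\partial\varphi(y)\cap S_\theta(\nu)\ne\emptyset$ for every normal pair $(y,\nu)$.*

*Proof.* Given $\varphi$, choose $p_i\in\partial\varphi(y_i)\cap S_\theta(\nu_i)$. For a balanced pair,

$$\begin{aligned}\Phi(p;a,b)&:=\sum_{i,j}\Big(a_{ij}\langle p_i,y_j-y_i\rangle-b_{ij}\sin\theta\,\|y_j-y_i\|\Big)\\&\le\sum_{i,j}(a_{ij}+b_{ij})\big(\varphi(y_j)-\varphi(y_i)\big)=0,\end{aligned}$$

which implies (6.1).

Conversely, assume (6.1) and fix a finite family of normal pairs. Apply the minimax theorem [14] to $\Phi$, with $p\in\prod_iS_\theta(\nu_i)$ and $(a,b)$ balanced of total sum one. Both sets are convex and compact, and $\Phi$ is affine in each variable. We obtain a single $p$ with $\Phi(p;a,b)\le0$ for all balanced pairs.

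For normal pairs $\xi=(y_\xi,\nu_\xi)$ and $\xi'$, put

$$c_p(\xi,\xi')=\max\big\{\langle p_\xi,y_{\xi'}-y_\xi\rangle,\ -\sin\theta\,\|y_{\xi'}-y_\xi\|\big\}.$$

Given a cycle in the finite family, count each step in $a$ or in $b$ according to the term that attains this maximum. The resulting pair is balanced, so the sum of $c_p$ along the cycle is nonpositive. By Tychonoff's theorem, we can choose $p_\xi\in S_\theta(\nu_\xi)$ for all normal pairs at once so that this holds for every cycle.

Fix $\xi_0$, and let $h(\xi)$ be the supremum of the sums of $c_p$ along finite chains from $\xi_0$ to $\xi$. Then $h(\xi)\le-c_p(\xi,\xi_0)$, so $h$ is finite, and $h(\xi')\ge h(\xi)+c_p(\xi,\xi')$. Consequently the function

$$\varphi(x)=\sup_\xi\big(h(\xi)+\langle p_\xi,x-y_\xi\rangle\big)$$

satisfies $\varphi(y_\xi)=h(\xi)$ and $p_\xi\in\partial\varphi(y_\xi)$. It is convex and 1-Lipschitz. It is $\sin\theta$-Lipschitz on the set of the points $y_\xi$, and hence on $\operatorname{bd}C$. ∎

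The gradient of $\varphi$ need not have norm one outside $C$, and we correct this by an infimal convolution. We use the following case of [7, Theorem 3.1]. If $\psi:X\to\mathbb R$ is convex and $\psi^*$ is finite at some point of $\operatorname{int}\mathbb B$, then for every $x\in X$

$$\Pi_\psi(x)\ne\emptyset\quad\text{and}\quad\partial T_\psi(x)=\partial\psi(z)\cap\partial\|\cdot\|(x-z)\quad\forall z\in\Pi_\psi(x). \tag{6.2}$$

**Theorem 6.2.** *For every closed set $C$ with $\emptyset\ne C\ne X$, one has*

$$\sin\Theta(C)\le\lambda(C)\le\min\{1,\ 2\tan\Theta(C)\}\le\sqrt5\,\sin\Theta(C),$$

*where $\tan(\pi/2)=+\infty$. If $\operatorname{int}C=\emptyset$, then also $\lambda(C)\le\tan\Theta(C)$.*

*Proof.* For a Chebyshev $\sin\theta$-cost, the function $g$ of Proposition 3.2 has the properties required in Lemma 6.1. This gives the first inequality. The last inequality of the display is elementary.

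For the upper bounds we may assume that $\theta:=\Theta(C)<\pi/4$. Take $\varphi$ from Lemma 6.1 and fix $r$ with $1/\sqrt2<r<\cos\theta$. If $x\notin C$, $y\in\operatorname{Proj}_C(x)$, and $\nu=(x-y)/\|x-y\|$, the monotonicity of $\partial\varphi$ gives

$$\langle p,\nu\rangle\ge\cos\theta>r\qquad\forall p\in\partial\varphi(x). \tag{6.3}$$

Note also that

$$p\in\mathbb B,\ \ u\in\mathbb S,\ \ \langle p,u\rangle\ge r\quad\Longrightarrow\quad\|p-ru\|\le\sqrt{1-r^2}. \tag{6.4}$$

We construct a function $g$ that satisfies the half-line condition of Lemma 3.3 and such that $\varphi-rg$ is $\sqrt{1-r^2}$-Lipschitz on $X$.

*Case 1: $\operatorname{dom}\varphi^*$ meets $\operatorname{int}(r\mathbb B)$.* Then (6.2) applies to $\psi=\varphi/r$. Let $g=T_\psi$, which is convex and 1-Lipschitz. Consider a point $x$ where $p=\nabla\varphi(x)$ and $u=\nabla g(x)$ exist, and let $z\in\Pi_\psi(x)$. If $z=x$, then $p=ru$. Otherwise $u=(x-z)/\|x-z\|$ and $ru\in\partial\varphi(z)$, so that $\langle p,u\rangle\ge r$ by monotonicity. By (6.4), $\varphi-rg$ has the required Lipschitz constant.

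Now let $x\notin C$ and $z\in\Pi_\psi(x)$. By (6.2), $\partial\varphi(z)$ meets $r\mathbb B$, so (6.3) forces $z\in C$. Thus

$$x=z+tu,\qquad z\in C,\quad t>0,\quad u\in\partial\psi(z)\cap\partial g(x)\cap\mathbb S. \tag{6.5}$$

The segment $[z,x)$ contains a point $y\in\operatorname{bd}C$. Since $g(y)\le\psi(z)+\|y-z\|=g(x)+\langle u,y-x\rangle$, we have $u\in\partial g(y)$, as required.

*Case 2: $\operatorname{dom}\varphi^*$ misses $\operatorname{int}(r\mathbb B)$.* By separation, some $u\in\mathbb S$ satisfies $\langle p,u\rangle\ge r$ for all subgradients $p$ of $\varphi$. Let $g=\langle u,\cdot\rangle$. The Lipschitz estimate follows from (6.4). With $\nu$ and $p$ as in (6.3), we have $2r\le\langle p,u+\nu\rangle\le\|u+\nu\|$, that is,

$$\langle u,\nu\rangle\ge2r^2-1>0. \tag{6.6}$$

So $t\mapsto d_C(x-tu)$ decreases at rate at least $2r^2-1$ as long as it is positive. The half-line $x-\mathbb R_+u$ therefore meets $\operatorname{bd}C$ for each $x\notin C$, as required.

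In both cases $g$ is Lipschitz on $\operatorname{bd}C$ with constant $(\sin\theta+\sqrt{1-r^2})/r$. This constant bounds $\lambda(C)$, by Lemma 3.3 if it is less than one and trivially otherwise. Letting $r\uparrow\cos\theta$ gives $\lambda(C)\le2\tan\theta$.

Finally, suppose that $\operatorname{int}C=\emptyset$. In Case 2, (6.6) would make $d_C$ nonincreasing in every direction close to $-u$, and $C$ would contain an open cone. So Case 1 holds. As $C=\operatorname{bd}C$, (6.5) allows us to apply Lemma 3.3 to $\psi$ itself. Hence $\lambda(C)\le\sin\theta/r$, and we let $r\uparrow\cos\theta$. ∎

Theorem 6.2 is a two-sided estimate rather than an exact formula. In particular, for a general set it does not decide whether $\lambda(C)<1$ when $\arctan(1/2)\le\Theta(C)<\pi/2$.

For graphs, the first-order term of $\lambda$ has a familiar meaning. Let $X=\mathbb R^k\times\mathbb R^m$ with $k,m\ge1$. Following [15], a function $h:\mathbb R^k\to\mathbb R$ *controls* $F:\mathbb R^k\to\mathbb R^m$ if $h+\langle q,F\rangle$ is convex whenever $\|q\|\le1$. Let $c(F)\in[0,+\infty]$ be the infimum of the Lipschitz constants of the functions controlling $F$.

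**Theorem 6.3.** *Let $F:\mathbb R^k\to\mathbb R^m$ be Lipschitz. If $c(F)<\infty$, then*

$$\lim_{\varepsilon\downarrow0}\frac{\lambda(\operatorname{gph}\varepsilon F)}\varepsilon=c(F).$$

*If $c(F)=\infty$, then $\lambda(\operatorname{gph}\varepsilon F)\to1$ as $\varepsilon\downarrow0$.*

*Proof.* Let $C=\operatorname{gph}F$, and let $h$ be an $L$-Lipschitz function controlling $F$, with $L<1$. Then $f(x,F(x)):=h(x)$ defines an $L$-cost on $C$. The function $\varphi(x,z)=h(x)+\|z-F(x)\|$ is convex, being a supremum of convex functions, and $T_f\le\varphi\le f$. For $w\notin C$ and $y\in\Pi_f(w)$ we have

$$\varphi(v)+\|w-v\|\ge T_f(w)=\varphi(y)+\|w-y\|\qquad\forall v\in X .$$

Hence $(w-y)/\|w-y\|\in\partial\varphi(y)\subset\partial f(y)$, and $f$ is Chebyshev by Theorem 3.1. This proves that

$$\lambda(\operatorname{gph}F)\le c(F). \tag{6.7}$$

Conversely, let $F$ be $\tan\beta$-Lipschitz with $\beta\in[0,\pi/2)$, and let $f$ be a Chebyshev $\sin\theta$-cost on $C$ with $\theta+\beta<\pi/2$. The function $h_0(x)=f(x,F(x))$ is Lipschitz with constant $\sin\theta/\cos\beta$. Given $w=(x,z)$ and $y'\in C$, put $y=(x,F(x))$, $t=\|z-F(x)\|$, and $d=\|y'-y\|$. Since $\langle w-y,y'-y\rangle\le td\sin\beta$,

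$$\|w-y'\|\ge\sqrt{t^2\cos^2\beta+(d-t\sin\beta)^2}\ge t\cos(\theta+\beta)+d\sin\theta .$$

Therefore $T_f(x,z)\ge h_0(x)+\cos(\theta+\beta)\|z-F(x)\|$. As $\operatorname{int}C=\emptyset$, the function $T_f$ is convex by Proposition 3.2(a). For $x=(x_1+x_2)/2$ it follows that

$$\frac{h_0(x_1)+h_0(x_2)}2-h_0(x)\ge\cos(\theta+\beta)\,\Big\|\frac{F(x_1)+F(x_2)}2-F(x)\Big\| .$$

So $h_0/\cos(\theta+\beta)$ controls $F$, and

$$c(F)\le\frac{\sin\theta}{\cos\beta\,\cos(\theta+\beta)} . \tag{6.8}$$

We apply (6.7) and (6.8) to $\varepsilon F$, for which $c(\varepsilon F)=\varepsilon c(F)$ and $\beta=\beta_\varepsilon\to0$. If $c(F)<\infty$, they give the stated limit. If $c(F)=\infty$, then (6.8) excludes $\theta+\beta_\varepsilon<\pi/2$, so that $\lambda(\operatorname{gph}\varepsilon F)\ge\cos\beta_\varepsilon\to1$. ∎

We close by showing that Theorem 4.2 has no converse beyond dimension one. For $\varepsilon>0$ consider the chain of triangles

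$$C=\{(s,t)\in\mathbb R^2:\ 0\le t\le\varepsilon\operatorname{dist}(s,2\mathbb Z)\}.$$

It is a Lipschitz retract of the plane. A geodesic of $C$ is either a segment or consists of an initial segment, a possibly degenerate part of the horizontal axis, and a final segment. Its total curvature is at most $2\arctan\varepsilon$. Nevertheless $\lambda(C)=1$.

Indeed, suppose that $f$ is a Chebyshev $L$-cost on $C$, and put $y_j=(2j,0)$ and $w_j=(2j+1,0)$. For $t>0$, the half-line of Theorem 3.1 through $(2j,t)$ does not meet the horizontal axis beyond that point, so it does not point downward. Letting $t\downarrow0$ gives a unit vector $u_j=(a_j,b_j)\in\partial f(y_j)$ with $b_j\ge0$. With $\delta=\varepsilon/\sqrt{1+\varepsilon^2}$, the point $w_j+\delta u_j$ belongs to $C$, and

$$f(w_j+\delta u_j)\ge f(y_j)+a_j+\delta .$$

The horizontal axis lies in $\operatorname{bd}C$, so $f$ is convex on it by Proposition 3.2(a). Hence

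$$f(w_j)\le\tfrac12\big(f(y_j)+f(y_{j+1})\big)\le f(y_j)+a_{j+1}.$$

Since $f(w_j+\delta u_j)-f(w_j)\le L\delta$, we obtain $a_{j+1}-a_j\ge(1-L)\delta$ for every $j\in\mathbb Z$. This is impossible because $|a_j|\le1$.
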